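\documentclass[orivec]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\cn}{\mathrm{Cn}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\pow}{\mathcal{P}(\mathcal{L})}
\newcommand{\bel}{\mathfrak{B}}
\newcommand{\cro}{\ast_c}
\newcommand{\Lim}{\mathrm{Lim}(\cro)}
\newcommand{\Adm}{\mathrm{Adm}(\cro)}
\newcommand{\Oh}{\widehat{\mathbb{O}}}

\newtheorem{DEF}{Definition}
\newtheorem{OBS}{Observation}
\newtheorem{THE}{Theorem}
\newtheorem{LEM}{Lemma}

\begin{document}

\title{Choice revision and relational models\\ over infinite languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\thispagestyle{plain}

\begin{abstract}
Zhang characterized two variants of choice revision based on the relational models of descriptor revision, for finite languages and finite inputs. We prove that the same postulates characterize both variants over propositional languages of any cardinality, with finite or infinite inputs, under the usual assumption that consequence is compact. The definition of a relational model is left unchanged. The proof completes the ordered set of actual outcomes by adding limit points, and it yields a representation theorem for all operations whose success conditions are topologically open. For countable languages and finite inputs, we determine all outcome sets that can represent a given choice revision. There is a least one, and it can have the cardinality of the continuum even when the operation is computable. In the same setting, compactness of consequence is necessary as well as sufficient for Zhang's basic postulates to characterize the construction.
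\\
\textbf{Keywords}: choice revision, descriptor revision, relational model, representation theorem, infinite language, compactness
\end{abstract}

\section{Introduction}

In the theory of belief change founded by Alchourr\'on, G\"ardenfors and Makinson \cite{agm}, revision takes one sentence as its input and always incorporates it. \emph{Choice revision}, a term due to Fuhrmann \cite{fuhrmann}, relaxes both features. Its input is a set of sentences, and the agent may adopt some of these while declining the rest.

Hansson's \emph{descriptor revision} \cite{hansson_dr,hansson_book} offers a natural construction for this operation. A \emph{relational model} consists of a set of belief sets, the potential outcomes of change, together with an ordering. To revise by $A$, the agent moves to the first potential outcome that contains a member of $A$. The same model governs all her other changes of belief. It must therefore provide a first outcome for every success condition that some potential outcome satisfies and that can be expressed by a descriptor, that is, by a possibly infinite set of statements about what is believed.

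Zhang \cite{zhang_choice} found five postulates that hold for every choice revision obtained in this way, and asked whether they characterize the construction. The answer given there is affirmative for finite languages, and it extends to a variant satisfying success and consistency. For infinite languages, \cite{zhang_choice} represents the postulates by a different construction, based on multiple believability relations. Infinite inputs are left for future work.

The difficulty with infinite languages does not lie in ordering the actual outcomes of the operation. Zhang's argument for that step needs no finiteness assumption. Arguments of this kind are familiar from revealed preference theory \cite{richter}, and Sauerwald, Skiba, Ferm\'e and Meyer \cite{sauerwald} treat the realization of restricted choice functions by linear orders in a general setting. What such an argument supplies is a first outcome for each input of the given operation. A relational model must also supply first outcomes for descriptors about which the operation says nothing. We shall see that there may be no ordering of the actual outcomes that does this, and indeed no countable or well-ordered model at all.

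The purpose of this paper is to answer Zhang's question in full. We show that the actual outcomes can always be completed to a relational model by adding limit points, so that both representation theorems hold for languages of every cardinality and also for infinite inputs. The property of the logic that makes this possible is compactness, which is already assumed in \cite{zhang_choice}. For countable languages and finite inputs, we further show that every added point is indispensable and that the basic representation theorem fails for every non-compact logic satisfying the other standard assumptions.

Section \ref{sec:prelim} fixes notation. Section \ref{sec:rep} presents the representation theorems and extends them to other kinds of belief change. Section \ref{sec:outcome} describes the possible outcome sets and the role of compactness. Section \ref{sec:concl} concludes. The proofs are collected in the appendix.

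\section{Preliminaries}\label{sec:prelim}

The language $\lang$ is generated by the truth-functional connectives from a non-empty set $v$ of propositional variables, which may have any cardinality. We call $\lang$ \emph{finite} if $v$ is finite, and \emph{countable} if $v$ is at most countable. The symbols $\top$ and $\bot$ stand for a tautology and a contradiction. Two sets \emph{meet} if their intersection is non-empty. We work in ZFC.

As in \cite{zhang_choice}, $\cn$ is a Tarskian consequence operation on $\lang$, and $A\vdash\varphi$ means $\varphi\in\cn(A)$. It is \emph{supraclassical} (it includes truth-functional consequence), has the \emph{deduction property} ($A\cup\{\psi\}\vdash\varphi$ iff $A\vdash\psi\rightarrow\varphi$), and is \emph{compact} (whatever follows from $A$ follows from a finite subset of $A$). Compactness is dropped only in Section \ref{sec:compact}. A \emph{belief set} is a set $X=\cn(X)$, and $\mb{B}$ is the set of all belief sets. The only inconsistent belief set is $\lang$. Throughout, $K$ is a consistent belief set. We write $A\equiv\{\bot\}$ if $A$ is non-empty and all its members are inconsistent.

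The power set $\pow$ carries the product topology. The basic neighbourhoods of $Z\subseteq\lang$ are the sets
\[
N_E(Z)=\{X\subseteq\lang\mid X\cap E=Z\cap E\},\qquad E\subseteq\lang\text{ finite}.
\]
This space is compact and Hausdorff, and it is metrizable if $\lang$ is countable. A bar denotes topological closure. A sequence $(X_n)$ converges to $Z$ iff, for each sentence, all but finitely many $X_n$ agree with $Z$ on that sentence.

\section{Choice revision based on relational models}\label{sec:rep}

We begin with the construction, which is due to Hansson \cite{hansson_dr,hansson_book}, in the form used in \cite{zhang_choice}.

\subsection{Basics of relational models}

A \emph{molecular descriptor} is a truth-functional combination of expressions $\bel\varphi$ with $\varphi\in\lang$. A \emph{descriptor} is any set of molecular descriptors. A set $X\subseteq\lang$ satisfies $\bel\varphi$ iff $\varphi\in X$. Satisfaction extends to molecular descriptors by the truth tables, and $X$ satisfies a descriptor iff it satisfies each member. We write $[\Phi]$ for the set of all $X\subseteq\lang$ that satisfy $\Phi$.

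\begin{DEF}[\cite{hansson_dr,zhang_choice}]
A \emph{relational model} with respect to $K$ is a set $\mb{X}$, called its \emph{outcome set}, with a binary relation $\leqq$ such that:
\begin{enumerate}
\item[] $(\mb{X}1)$ $\mb{X}\subseteq\mb{B}$.
\item[] $(\mb{X}2)$ $K\in\mb{X}$.
\item[] $(\leqq 1)$ $K\leqq X$ for all $X\in\mb{X}$.
\item[] $(\leqq 2)$ Whenever $\Phi$ is a descriptor and $\mb{X}\cap[\Phi]\neq\emptyset$, this set has exactly one minimal element.\footnote{\, An element $X$ of a set is minimal here if $X\leqq Y$ for all $Y$ in the set. One obtains the same operations by requiring instead that no element be strictly below $X$: on that reading too, subsets with two and three elements force the strict part of $\leqq$ to be a strict linear order.}
\end{enumerate}
\end{DEF}

The strict part of $\leqq$ is written $<$. By a \emph{chain} we mean a linearly ordered set of belief sets with least element $K$. The linearity of relational models is known from Hansson's work \cite{hansson_book}. We need it together with a topological reading of $(\leqq 2)$.

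\begin{OBS}\label{obs:closed}
The sets $[\Phi]$ are exactly the closed subsets of $\pow$. The relational models are exactly the chains $(\mb{X},\leqq)$ such that $\mb{X}\cap F$ has a least element for every closed $F$ that meets $\mb{X}$.
\end{OBS}

An \emph{input domain} is a family $\mathcal{D}\subseteq\pow$ that contains all finite sets and is closed under binary unions. A \emph{choice revision} on $K$ with domain $\mathcal{D}$ assigns a set $K\cro A\subseteq\lang$ to every $A\in\mathcal{D}$. Its values are its \emph{actual outcomes}. It has \emph{finite inputs} if $\mathcal{D}$ consists of the finite sets.

\begin{DEF}\label{def:determine}
A chain, and in particular a relational model, \emph{determines} $\cro$ iff the following holds for all $A\in\mathcal{D}$. If some member of the chain meets $A$, then there is a least such member and it equals $K\cro A$. Otherwise $K\cro A=K$.
\end{DEF}

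For a relational model and $A=\{\varphi_0,\dots,\varphi_n\}$, this is descriptor revision by $\{\bel\varphi_0\vee\dots\vee\bel\varphi_n\}$. With finite inputs, Definition \ref{def:determine} thus gives exactly the construction studied in \cite{zhang_choice}.

\subsection{Postulates and representation theorems}

Zhang's postulates are the following, with $A$ and $B$ ranging over $\mathcal{D}$.
\begin{enumerate}
\item[] $(\cro 1)$ $K\cro A=\cn(K\cro A)$. (\textbf{closure})
\item[] $(\cro 2)$ Either $K\cro A$ meets $A$, or $K\cro A=K$. (\textbf{relative success})
\item[] $(\cro 3)$ If $K\cro B$ meets $A$, then so does $K\cro A$. (\textbf{regularity})
\item[] $(\cro 4)$ If $K$ meets $A$, then $K\cro A=K$. (\textbf{confirmation})
\item[] $(\cro 5)$ If $K\cro A$ meets $B$ and $K\cro B$ meets $A$, then $K\cro A=K\cro B$. (\textbf{reciprocity})
\end{enumerate}

Our main result is that nothing has to be added to this list when the language or the inputs are infinite. The case of a finite language and finite inputs is Theorem 1 of \cite{zhang_choice}.

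\begin{THE}\label{thm:main}
Let $\lang$ have any cardinality, and let $\cro$ be a choice revision on $K$ with any input domain. Then $\cro$ satisfies $(\cro 1)$--$(\cro 5)$ iff it is determined by a relational model.
\end{THE}

The postulates yield a chain of actual outcomes, but this chain may descend forever within the set of outcomes satisfying some descriptor. We add the cluster points of the descents of the chain and place each at the earliest position at which it arises. Two properties then work together. Descriptors define closed sets, so they acquire least elements. The condition of meeting $A$ defines an open set, so a new point can satisfy it only if the old points that approach it already do. Hence no new point displaces $K\cro A$.

The second variant in \cite{zhang_choice} uses three further postulates:
\begin{enumerate}
\item[] If $A\neq\emptyset$, then $K\cro A$ meets $A$. (\textbf{success})
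\item[] $K\cro\emptyset=K$. (\textbf{vacuity})
\item[] If $A\not\equiv\{\bot\}$, then $K\cro A$ is consistent. (\textbf{consistency})
\end{enumerate}
Its characterization, Theorem 2 of \cite{zhang_choice}, extends in the same way.

\begin{THE}\label{thm:success}
Let $\lang$ have any cardinality, and let $\cro$ be a choice revision on $K$ with any input domain. Then $\cro$ satisfies closure, success, vacuity, confirmation, reciprocity and consistency iff it is determined by a relational model such that:
\begin{enumerate}
\item[] $(\mb{X}3)$ $\lang\in\mb{X}$.
\item[] $(\leqq 3)$ For each consistent $\varphi$, there is a least member of $\mb{X}$ containing $\varphi$, and it is strictly below $\lang$.
\end{enumerate}
\end{THE}

Theorems 4 and 5 of \cite{zhang_choice} represent these two lists of postulates, for finite inputs, by two classes of multiple believability relations, without assuming a finite language. It follows that each class generates the same choice revisions as the corresponding class of relational models, over infinite languages as well.

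\subsection{Choice revision with infinite inputs}

Although the postulates keep their form when infinite inputs are admitted, they become stronger. The additional strength can be expressed by a postulate on finite inputs:
\begin{enumerate}
\item[] If $A_0\subseteq A_1\subseteq\cdots$ are finite, then the sequence $(K\cro A_n)$ is eventually constant. (\textbf{stabilization})
\end{enumerate}

\begin{THE}\label{thm:infinite}
Let $\lang$ have any cardinality.
\begin{enumerate}
\item A choice revision whose input domain contains all countable subsets of $\lang$ satisfies $(\cro 1)$--$(\cro 5)$ iff it is determined by a well-ordered relational model.
\item For a choice revision with finite inputs that satisfies $(\cro 1)$--$(\cro 5)$, the following are equivalent:
\begin{enumerate}
\item it extends to the domain $\pow$ so that $(\cro 1)$--$(\cro 5)$ still hold;
\item it is determined by a well-ordered relational model;
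\item it satisfies stabilization.
\end{enumerate}
The extension in (a) is unique when it exists.
\end{enumerate}
\end{THE}

The first item is a version of the familiar correspondence between well-orders and consistent choices from arbitrary sets; see \cite{lehmann} for a related result. The second shows why Theorem \ref{thm:main} cannot be reduced to that correspondence: stabilization does not follow from the other postulates, as Observation \ref{obs:continuum} will show.

\subsection{Other success conditions}\label{sec:open}

The method is not confined to choice revision. Let $I$ be any set of inputs, and let each $i\in I$ have a \emph{success condition} $C_i\subseteq\mb{B}$. An \emph{operation} $\star$ on $K$ assigns a set $K\star i\subseteq\lang$ to each $i\in I$. A chain \emph{determines} $\star$ if $K\star i$ is its least member in $C_i$ whenever it has a member in $C_i$, and $K\star i=K$ otherwise. Choice revision is the case $C_A=\{X\in\mb{B}\mid X\cap A\neq\emptyset\}$. The general postulates are:
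\begin{enumerate}
\item[] $(\star 1)$ $K\star i\in\mb{B}$.
\item[] $(\star 2)$ $K\star i\in C_i$ or $K\star i=K$.
\item[] $(\star 3)$ If $K\star j\in C_i$, then $K\star i\in C_i$.
\item[] $(\star 4)$ If $K\in C_i$, then $K\star i=K$.
\item[] $(\star 5)$ If $K\star i_{k+1}\in C_{i_k}$ for $0\leq k<n$ and $K\star i_0\in C_{i_n}$, then $K\star i_0=\dots=K\star i_n$.
\end{enumerate}
The last is called \emph{strong reciprocity} in \cite{zhang_choice}. It corresponds to the rule Loop of \cite{klm}.

A success condition is \emph{open} if it has the form $U\cap\mb{B}$ with $U$ open in $\pow$. This means that whenever a belief set satisfies it, finitely many beliefs and absences of belief suffice to establish that fact.

\begin{THE}\label{thm:open}
Let $\lang$ have any cardinality. An operation on $K$ whose success conditions are all open satisfies $(\star 1)$--$(\star 5)$ iff it is determined by a relational model.
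\end{THE}

The theorem applies to every family of molecular descriptors. Examples are sentential revision ($\bel\varphi$), whose select-direct forms are studied in \cite{hansson_book,zhang_bel}, the removal of a belief ($\neg\bel\varphi$), and replacement ($\neg\bel\varphi\wedge\bel\psi$). It also applies to the removal of at least one member of an arbitrary set, and to any mixture of these operations. For countable languages, the class of open conditions cannot be enlarged in its statement.

\begin{OBS}\label{obs:notopen}
Let $\lang$ be countable and let $C\subseteq\mb{B}$ not be open. There are a consistent belief set $K$ and an operation on $K$ that satisfies $(\star 1)$--$(\star 5)$ but is determined by no relational model, and whose success conditions, apart from $C$, are given by molecular descriptors.
\end{OBS}

\section{The outcome sets of relational models}\label{sec:outcome}

The model constructed for Theorem \ref{thm:main} may contain belief sets that are never reached by choice revision. In this section we ask which of them are needed. We assume that $\lang$ is countable and that the inputs are finite.

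\subsection{The least outcome set}

Suppose that the agent is offered larger and larger finite sets of sentences to choose from. Her responses may converge without ever becoming constant.

\begin{DEF}
Let $\cro$ be a choice revision on $K$ with finite inputs.
\begin{enumerate}
\item $\Lim$ is the set of limits of the convergent sequences $(K\cro A_n)$, where $A_0\subseteq A_1\subseteq\cdots$ are finite.
\item $\Adm$ is the set of belief sets $X$ such that $\varphi\in K\cro\{\varphi\}$ for all $\varphi\in X$.
\end{enumerate}
\end{DEF}

\begin{THE}\label{thm:least}
Let $\lang$ be countable, and let $\cro$ have finite inputs and satisfy $(\cro 1)$--$(\cro 5)$.
\begin{enumerate}
\item A set $\mb{X}$ is the outcome set of a relational model determining $\cro$ iff
\[
\Lim\subseteq\mb{X}\subseteq\Adm .
\]
In particular, $\Lim$ is the least such outcome set.
\item $\Lim$ is at most countable or has cardinality $2^{\aleph_0}$.
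\end{enumerate}
\end{THE}

The second alternative occurs for quite simple operations.

\begin{OBS}\label{obs:continuum}
Let $v$ be countably infinite, let $\cn$ be classical consequence, and let $K=\cn(\emptyset)$. There is a choice revision on $K$ with finite inputs such that:
\begin{enumerate}
\item it satisfies all the postulates in Theorems \ref{thm:main} and \ref{thm:success};
\item $K\cro A$ is axiomatized by a single sentence, which is computable from $A$;
\item every relational model determining it has exactly $2^{\aleph_0}$ members and is not well-ordered.
\end{enumerate}
\end{OBS}

Thus the construction used in \cite{zhang_choice} for finite languages, which takes the actual outcomes as the outcome set, cannot be carried over by choosing the ordering more carefully. Moreover, an operation with only finitely axiomatizable outcomes can force its model to contain belief sets that are not even recursively axiomatizable.

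\subsection{The role of compactness}\label{sec:compact}

We now drop the assumption that $\cn$ is compact and retain the other assumptions on it. A limit of belief sets may then fail to be a belief set, and a further postulate is called for:
\begin{enumerate}
\item[] Every member of $\Lim$ is a belief set. (\textbf{limit closure})
\end{enumerate}

\begin{THE}\label{thm:compact}
Let $\lang$ be countable, and let $\cn$ be a supraclassical Tarskian consequence operation with the deduction property.
\begin{enumerate}
\item A choice revision with finite inputs is determined by a relational model iff it satisfies $(\cro 1)$--$(\cro 5)$ and limit closure.
\item $\cn$ is compact iff, for every consistent belief set $K$, every choice revision on $K$ with finite inputs that satisfies $(\cro 1)$--$(\cro 5)$ is determined by a relational model.
\end{enumerate}
\end{THE}

\section{Conclusion and future work}\label{sec:concl}

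For compact logics, Zhang's two lists of postulates characterize relational choice revision whatever the size of the language and of the inputs (Theorems \ref{thm:main} and \ref{thm:success}). Admitting all countable inputs amounts to requiring a well-ordered model (Theorem \ref{thm:infinite}), and the construction works for all open success conditions (Theorem \ref{thm:open}). For countable languages and finite inputs, it produces the least possible outcome set, and compactness is exactly the assumption under which the five basic postulates suffice (Theorems \ref{thm:least} and \ref{thm:compact}).

The last two results depend on the fact that sequences describe the topology. Two questions therefore remain for uncountable languages. The first is how large an outcome set can be forced to be, as a function of the number of variables. The second is whether the five postulates can suffice for some non-compact logic.

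\section*{Appendix: Proofs}

In the proof of Observation \ref{obs:closed} and in the lemmas, compactness of $\cn$ is used only where it is explicitly mentioned.

\begin{proof}[of Observation \ref{obs:closed}]
A molecular descriptor depends on finitely many sentences, so it defines a set that is both open and closed. Hence every $[\Phi]$ is closed. Conversely, each basic neighbourhood is defined by a molecular descriptor. A closed set is the complement of a union of basic neighbourhoods, so it is defined by the negations of the corresponding descriptors.

It follows that a chain with the stated property is a relational model. For the converse, we only have to show that the relation of a relational model is a linear order. Finite sets are closed, so $(\leqq 2)$ applies to all non-empty finite subsets of $\mb{X}$. Singletons give reflexivity. Pairs show that exactly one of $X\leqq Y$ and $Y\leqq X$ holds when $X\neq Y$. If $X<Y<Z$, then neither $Y$ nor $Z$ is minimal in $\{X,Y,Z\}$, so $X\leqq Z$. \qed
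\end{proof}

The first two lemmas provide the chain of actual outcomes. They follow the ordering argument in the proof of Theorem 1 of \cite{zhang_choice} and Observation 5 of that paper; compare also \cite{richter,sauerwald}.

\begin{LEM}\label{lem:chain}
An operation $\star$ with arbitrary success conditions satisfies $(\star 1)$--$(\star 5)$ iff it is determined by a chain.
\end{LEM}

\begin{proof}
Suppose that a chain determines $\star$. All values of $\star$ belong to the chain, whose least member is $K$. This gives $(\star 1)$--$(\star 4)$. The hypothesis of $(\star 5)$ gives $K\star i_0\leqq\dots\leqq K\star i_n\leqq K\star i_0$, so these sets are equal.

Conversely, assume the postulates and put $\mb{O}=\{K\}\cup\{K\star i\mid i\in I\}$. By $(\star 1)$, $\mb{O}\subseteq\mb{B}$. For $X,Y\in\mb{O}$, let $X\mathrel{R}Y$ hold iff $X=K$, or $X=K\star i$ and $Y\in C_i$ for some $i$. By $(\star 4)$, $X\mathrel{R}K$ implies $X=K$. So an $R$-cycle through $K$ is constant. An $R$-cycle avoiding $K$ is constant by $(\star 5)$. The reflexive and transitive closure of $R$ is therefore a partial order with least element $K$. Extend it to a linear order by Szpilrajn's theorem \cite{szpilrajn}.

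If $C_i$ meets $\mb{O}$, then $K\star i\in C_i$ by $(\star 3)$ or $(\star 4)$, and $K\star i$ is least in $\mb{O}\cap C_i$ by the definition of $R$. Otherwise $K\star i=K$ by $(\star 2)$. \qed
\end{proof}

Given a choice revision, call $\varphi$ a \emph{witness} for $X$ if $\varphi\in X=K\cro\{\varphi\}$.

\begin{LEM}\label{lem:revealed}
A choice revision satisfies $(\cro 1)$--$(\cro 5)$ iff it is determined by a chain. In that case:
\begin{enumerate}
\item Every actual outcome has a witness.
\item If $\varphi_0,\dots,\varphi_n$ are witnesses for $X_0,\dots,X_n$, then $K\cro\{\varphi_0,\dots,\varphi_n\}$ is the least of $X_0,\dots,X_n$ in every chain determining $\cro$.
\item All chains determining $\cro$ induce the same order $\preceq$ on the set $\mb{O}$ of actual outcomes, and $(\mb{O},\preceq)$ itself determines $\cro$.
\end{enumerate}
\end{LEM}

\begin{proof}
For choice revision, $(\star 1)$--$(\star 4)$ are $(\cro 1)$--$(\cro 4)$, and $(\cro 5)$ is a case of $(\star 5)$. By Lemma \ref{lem:chain}, the equivalence follows once we derive $(\star 5)$ from $(\cro 1)$--$(\cro 5)$. Suppose that $K\cro A_{k+1}$ meets $A_k$ for all $k$, with indices modulo $n+1$. Put $A=A_0\cup\dots\cup A_n$ and $Z=K\cro A$. Every $K\cro A_k$ meets $A$. By regularity, $Z$ meets $A$, and hence some $A_k$. Whenever $Z$ meets $A_k$, reciprocity gives $Z=K\cro A_k$, so $Z$ meets $A_{k-1}$ as well. Going round the cycle, we obtain $Z=K\cro A_k$ for all $k$.

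Now fix a chain determining $\cro$. The sentence $\top$ is a witness for $K$. Any other actual outcome $X=K\cro A$ contains some $\varphi\in A$. No earlier member of the chain meets $A$, so $\varphi$ is a witness for $X$. This proves item 1. Item 2 holds because $X_k$ is the least member of the chain containing $\varphi_k$. By items 1 and 2, the operation fixes the order of any two actual outcomes. Finally, deleting members that are not actual outcomes does not change the operation determined. \qed
\end{proof}

We call $(\mb{O},\preceq)$ the \emph{revealed chain} of $\cro$. The next lemma is a standard property of the lexicographic order.

\begin{LEM}\label{lem:lex}
There is a linear order $\sqsubseteq$ on $\pow$ in which every non-empty closed set has a least element.
\end{LEM}

\begin{proof}
Enumerate $\lang$ as $(\varphi_\xi)_{\xi<\kappa}$ for an ordinal $\kappa$. For distinct $X$ and $Y$, put $X\sqsubset Y$ iff the first sentence on which they differ belongs to $Y$. This is a strict linear order. Given a non-empty closed $F$, set $F_0=F$. Let $F_{\xi+1}=\{X\in F_\xi\mid\varphi_\xi\notin X\}$ if this set is non-empty, and $F_{\xi+1}=F_\xi$ otherwise. Take intersections at limit ordinals. All these sets are closed, and they are non-empty because $\pow$ is compact.

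The members of $F_\xi$ agree on all $\varphi_\eta$ with $\eta<\xi$, so $F_\kappa$ is a singleton $\{Z\}$. Any other $Y\in F$ lies in $F_\xi\setminus F_{\xi+1}$ for some $\xi$. Then $Y$ and $Z$ agree before $\varphi_\xi$, and $\varphi_\xi\in Y\setminus Z$. Hence $Z\sqsubset Y$. \qed
\end{proof}

The following completion lemma is the central step.\footnote{\, The ranking in its proof adapts the classical device of passing to a lower semicontinuous envelope, which attains a minimum on each non-empty compact set. Orders in which closed sets have first elements also occur in the theory of continuous selections \cite{ehm}. We do not require the order to induce the topology.}

\begin{LEM}\label{lem:completion}
Let $\preceq$ be a linear order on a non-empty set $\mb{O}\subseteq\pow$. There are a set $\Oh$ with $\mb{O}\subseteq\Oh\subseteq\overline{\mb{O}}$ and a linear order $\leqq$ on $\Oh$ such that:
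\begin{enumerate}
\item If $F$ is closed and meets $\Oh$, then $F\cap\Oh$ has a $\leqq$-least element.
\item If $U$ is open and $X$ is $\preceq$-least in $U\cap\mb{O}$, then $X$ is $\leqq$-least in $U\cap\Oh$.
\item If $\lang$ is countable, then each member of $\Oh$ is the limit of a sequence $X_0\succeq X_1\succeq\cdots$ in $\mb{O}$.
\end{enumerate}
\end{LEM}

\begin{proof}
A \emph{segment} is a non-empty upward closed subset of $(\mb{O},\preceq)$. Segments are linearly ordered by inclusion, and the union of a non-empty family of segments is a segment. For a segment $S$ and $X\in S$, write $S[X]=\{Y\in S\mid Y\preceq X\}$. Define
\[
\Lambda(S)=\bigcap_{X\in S}\overline{S[X]},
\qquad
\Oh=\bigcup\{\Lambda(S)\mid S\text{ is a segment}\}.
\]
For $X\in\mb{O}$, the segment ${\uparrow}X=\{Y\in\mb{O}\mid X\preceq Y\}$ satisfies
\begin{equation}\label{eq:principal}
\Lambda({\uparrow}X)=\{X\}.
\end{equation}
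Hence $\mb{O}\subseteq\Oh\subseteq\overline{\mb{O}}$.

For a closed $F$ that meets $\Oh$, let $S_F$ be the union of all segments $S$ such that $\Lambda(S)$ meets $F$. We claim that
\begin{equation}\label{eq:attained}
F\cap\Lambda(S_F)\neq\emptyset .
\end{equation}
Each $X\in S_F$ belongs to a segment $S\subseteq S_F$ such that $\Lambda(S)$ meets $F$, and
\[
\Lambda(S)\subseteq\overline{S[X]}\subseteq\overline{S_F[X]}.
\]
So the closed sets $F\cap\overline{S_F[X]}$, for $X\in S_F$, are non-empty. They are linearly ordered by inclusion. Since $\pow$ is compact, their intersection is non-empty, which proves (\ref{eq:attained}).

For $Z\in\Oh$, write $S_Z$ for $S_{\{Z\}}$. By (\ref{eq:attained}), it is the largest segment $S$ with $Z\in\Lambda(S)$. With $\sqsubseteq$ as in Lemma \ref{lem:lex}, define
\[
Y\leqq Z\quad\text{iff}\quad S_Y\supsetneq S_Z,\ \text{ or }\ S_Y=S_Z\text{ and }Y\sqsubseteq Z .
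\]
This is a linear order on $\Oh$.

\textit{1.} Let $Z\in F\cap\Oh$. Since $Z\in\Lambda(S_Z)$, we have $S_Z\subseteq S_F$, and equality holds iff $Z\in\Lambda(S_F)$. The set $F\cap\Lambda(S_F)$ is closed, and it is non-empty by (\ref{eq:attained}). Its $\sqsubseteq$-least element is therefore $\leqq$-least in $F\cap\Oh$.

\textit{2.} Let $Z\in U\cap\Oh$ and $Y\in S_Z$. As $Z\in\overline{S_Z[Y]}$ and $U$ is open, there is some $Y'\in U\cap S_Z[Y]$. Then $X\preceq Y'\preceq Y$. Together with (\ref{eq:principal}), this shows that
\[
S_Z\subseteq{\uparrow}X\subseteq S_X .
\]
If $S_Z\neq S_X$, then $X<Z$. If $S_Z=S_X$, then $Z\in\Lambda({\uparrow}X)$, so $Z=X$.

\textit{3.} Enumerate $\lang$, and let $E_n$ consist of its first $n$ sentences. Let $Z\in\Lambda(S)$. Choose any $X_0\in S$. Since $Z\in\overline{S[X_n]}$, we can successively choose $X_{n+1}\in S[X_n]\cap N_{E_{n+1}}(Z)$. This sequence is as required. \qed
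\end{proof}

\begin{LEM}\label{lem:model}
Let a chain $(\mb{O},\preceq)$ determine an operation with open success conditions. If $\Oh\subseteq\mb{B}$, then $(\Oh,\leqq)$ is a relational model determining the same operation. The inclusion $\Oh\subseteq\mb{B}$ holds whenever $\cn$ is compact.
\end{LEM}

\begin{proof}
Assume $\Oh\subseteq\mb{B}$. By Lemma \ref{lem:completion}(2) with $U=\pow$, the least element of $\Oh$ is $K$. By Lemma \ref{lem:completion}(1) and Observation \ref{obs:closed}, we have a relational model. Consider a success condition $U\cap\mb{B}$ with $U$ open. If $U$ does not meet $\mb{O}$, then it does not meet $\overline{\mb{O}}$, and both chains return $K$. Otherwise $U\cap\mb{O}$ has a least element, which is the value of the operation. By Lemma \ref{lem:completion}(2), it remains least in $U\cap\Oh$.

Now let $\cn$ be compact. If $Z\notin\mb{B}$, there are a finite $E\subseteq Z$ and a sentence $\varphi\notin Z$ with $E\vdash\varphi$. The neighbourhood $N_{E\cup\{\varphi\}}(Z)$ then contains no belief set. So $\mb{B}$ is closed, and $\Oh\subseteq\overline{\mb{O}}\subseteq\mb{B}$. \qed
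\end{proof}

\begin{LEM}\label{lem:forced}
Let $(\mb{X},\leqq)$ be a relational model. If a sequence $X_0\geqq X_1\geqq\cdots$ in $\mb{X}$ converges to $Z\subseteq\lang$, then $Z\in\mb{X}$.
\end{LEM}

\begin{proof}
The set $F=\{Z\}\cup\{X_n\mid n\geq 0\}$ is compact, hence closed. If $Z\notin\mb{X}$, then $F\cap\mb{X}=\{X_n\mid n\geq0\}$, and this set has a least element by Observation \ref{obs:closed}. The sequence is then eventually constant, so $Z\in\mb{X}$, a contradiction. \qed
\end{proof}

\begin{LEM}\label{lem:lim}
Let $\cro$ have finite inputs and satisfy $(\cro 1)$--$(\cro 5)$, and let $(\mb{O},\preceq)$ be its revealed chain.
\begin{enumerate}
\item If $A_0\subseteq A_1\subseteq\cdots$ are finite, then $(K\cro A_n)$ is weakly descending from some index on. Conversely, every weakly descending sequence in $\mb{O}$ has this form.
\item $\Lim$ is the set of limits of convergent weakly descending sequences in $\mb{O}$. It is included in the outcome set of every relational model determining $\cro$.
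\item If $\lang$ is countable, then $\Oh\subseteq\Lim$.
\end{enumerate}
\end{LEM}

\begin{proof}
\textit{1.} If no $A_n$ meets a member of $\mb{O}$, the sequence is constantly $K$. Otherwise, from some index on, its terms are the least elements of increasing subsets of $\mb{O}$. Conversely, let $X_0\succeq X_1\succeq\cdots$ have witnesses $\varphi_0,\varphi_1,\dots$. By Lemma \ref{lem:revealed}(2), $X_n=K\cro\{\varphi_0,\dots,\varphi_n\}$.

\textit{2.} The first assertion follows from item 1, and the second from Lemmas \ref{lem:revealed}(3) and \ref{lem:forced}.

\textit{3.} Combine item 2 with Lemma \ref{lem:completion}(3). \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
\textit{From construction to postulates:} A relational model is a chain, so Lemma \ref{lem:revealed} applies.

\textit{From postulates to construction:} By Lemma \ref{lem:revealed}, a chain determines $\cro$. For every $A$, finite or infinite, the set
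\[
\{X\subseteq\lang\mid X\cap A\neq\emptyset\}=\bigcup_{\varphi\in A}\{X\subseteq\lang\mid\varphi\in X\}
\]
is open. Since $\cn$ is compact, Lemma \ref{lem:model} provides a relational model determining $\cro$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:success}]
\textit{From construction to postulates:} Closure, confirmation and reciprocity hold by Theorem \ref{thm:main}. Vacuity holds by definition. Success follows from $(\mb{X}3)$, since $\lang$ meets every non-empty input. Let $A\not\equiv\{\bot\}$. If $A=\emptyset$, then $K\cro A=K$ is consistent. Otherwise $A$ contains a consistent $\varphi$, and $(\leqq 3)$ gives $K\cro A\leqq K\cro\{\varphi\}<\lang$. So $K\cro A$ is consistent.

\textit{From postulates to construction:} Success implies regularity, and together with vacuity it implies relative success. By Theorem \ref{thm:main}, some relational model $(\mb{X},\leqq)$ determines $\cro$. Success and closure give $\lang=K\cro\{\bot\}\in\mb{X}$. For consistent $\varphi$, the least member containing $\varphi$ is $K\cro\{\varphi\}$. It differs from $\lang$ by consistency. As $\varphi\in\lang$, it is strictly below $\lang$. \qed
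\end{proof}

\begin{proof}[of Theorem \ref{thm:infinite}]
By Observation \ref{obs:closed}, every well-ordered chain is a relational model.

\textit{1.} One direction follows from Lemma \ref{lem:revealed}. For the other, it suffices to show that the revealed chain is well-ordered. Suppose that $X_0\succ X_1\succ\cdots$, choose witnesses $\varphi_n$, and put $A=\{\varphi_n\mid n\geq0\}$. Then $K\cro A$ is the least actual outcome meeting $A$. It contains some $\varphi_n$, so $K\cro A\succeq X_n\succ X_{n+1}$. This is impossible, since $X_{n+1}$ meets $A$.

\textit{2.} Item 1 shows that (a) implies (b). A well-ordered chain determines a choice revision on all of $\pow$, so (b) implies (a) by Lemma \ref{lem:revealed}. By Lemma \ref{lem:revealed}(3), (b) holds iff the revealed chain is well-ordered. By Lemma \ref{lem:lim}(1), this is equivalent to (c).

Finally, Lemma \ref{lem:revealed} shows that the actual outcomes of an extension are its values on singletons, and that their order is fixed by its values on singletons and pairs. Any two extensions thus have the same revealed chain, and so they coincide. \qed
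\end{proof}

\begin{proof}[of Theorem \ref{thm:open}]
Relational models are chains, so the postulates are necessary by Lemma \ref{lem:chain}. They are sufficient by Lemmas \ref{lem:chain} and \ref{lem:model}. \qed
\end{proof}

\begin{proof}[of Observation \ref{obs:notopen}]
Since $C$ is not open in the metrizable space $\mb{B}$, some sequence $(X_n)$ in $\mb{B}\setminus C$ converges to a point $Z\in C$. Passing to a subsequence, we may assume that its terms are distinct and different from $\lang$. For each $n$, the set $\{Z\}\cup\{X_m\mid m\neq n\}$ is closed and omits $X_n$. So there is a molecular descriptor $\alpha_n$ satisfied by $X_n$ and by no other $X_m$.

Put $K=X_0$ and consider the chain
\[
X_0<\cdots<X_3<X_2<X_1 .
\]
Take as success conditions $C$ and the conditions defined by $\alpha_n\vee\alpha_{n+1}$ for $n\geq1$. The chain determines an operation whose value is $K$ for $C$ and $X_{n+1}$ for $\alpha_n\vee\alpha_{n+1}$. By Lemma \ref{lem:chain}, it satisfies $(\star 1)$--$(\star 5)$.

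A relational model determining this operation would contain all $X_n$ with $n\geq2$, and would have $X_{n+1}\leqq X_n$ for these $n$. By Lemma \ref{lem:forced}, it would contain $Z$. Its value for $C$ would then lie in $C$, whereas $K\notin C$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:least}]
Let $(\mb{O},\preceq)$ be the revealed chain. By Lemma \ref{lem:model}, $(\Oh,\leqq)$ is a relational model determining $\cro$. Items 2 and 3 of Lemma \ref{lem:lim} therefore give $\Oh=\Lim$.

\textit{1. From left to right:} Lemma \ref{lem:lim}(2) gives $\Lim\subseteq\mb{X}$. If $\varphi\in X\in\mb{X}$, then $\varphi\in K\cro\{\varphi\}$ by Definition \ref{def:determine}. So $\mb{X}\subseteq\Adm$.

\textit{From right to left:} Keep the order of $\Oh$, well-order $\mb{X}\setminus\Oh$, and place the latter set after the former. If a closed set meets $\Oh$, its least member in $\Oh$ is also its least member in $\mb{X}$. If it meets $\mb{X}$ only outside $\Oh$, the well-order provides a least member. So we have a relational model.

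If some $X\in\mb{X}$ contains a sentence $\varphi\in A$, then $\varphi\in K\cro\{\varphi\}\in\Oh$, because $X\in\Adm$. Hence an input meets a member of $\mb{X}$ iff it meets a member of $\Oh$, and the least such member is the same in both models. Thus the new model determines $\cro$.

\textit{2.} The set $\mb{O}$ is at most countable. Give it the discrete topology, so that $\mb{O}^{\mb{N}}\times\pow$ is a Polish space. With $E_n$ as in the proof of Lemma \ref{lem:completion}, the set
\[
\{((X_n),Z)\mid X_{n+1}\preceq X_n\text{ and }X_n\cap E_n=Z\cap E_n\text{ for all }n\}
\]
is closed in this space. Its projection to $\pow$ is $\Lim$, by Lemma \ref{lem:lim}(2) and passage to subsequences. So $\Lim$ is analytic. By Suslin's theorem, every uncountable analytic subset of a Polish space contains a homeomorphic copy of the Cantor space \cite[Theorem 29.1]{kechris}. Since $|\pow|=2^{\aleph_0}$, the assertion follows. \qed
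\end{proof}

\begin{proof}[of Observation \ref{obs:continuum}]
Let $v=\{p_0,p_1,\dots\}$. For a binary string $s$ of length $m$, let $\chi_s$ be the conjunction, over $j<m$, of $p_j$ if $s(j)=1$ and of $\neg p_j$ if $s(j)=0$. The empty conjunction is $\top$. Put $X_s=\cn(\{\chi_s\})$. Then $\chi_s\in X_t$ iff $s$ is a prefix of $t$, so these belief sets are distinct. Order them by the dictionary order of the strings, in which $0$ precedes $1$ and each string precedes its proper extensions. Add $\lang$ as the last element. This is a chain with least element $K$.

Let $A$ be finite, with variables among $p_0,\dots,p_{m-1}$. If $A$ has a consistent member, then $X_s$ meets $A$ for some $s$ of length $m$. If $X_t$ meets $A$ and $t$ is longer than $m$, then the belief set given by the first $m$ digits of $t$ also meets $A$, and it comes earlier. So the least member meeting $A$ exists and can be computed by examining the strings of length at most $m$. If $A\equiv\{\bot\}$, then only $\lang$ meets $A$. If $A=\emptyset$, then no member does.

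The chain thus determines a choice revision as in item 2. It satisfies $(\cro 1)$--$(\cro 5)$ by Lemma \ref{lem:revealed}, and the three cases just considered give success, vacuity and consistency. Each $X_s$ is an actual outcome, with witness $\chi_s$.

Let $w$ be an infinite binary sequence with infinitely many zeros, at positions $n_0<n_1<\cdots$. Let $s_k$ be the string $w(0)\cdots w(n_k-1)\,1$. The strings $s_k$ and $s_{k+1}$ first differ at position $n_k$, where $s_{k+1}$ has $0$. So $(X_{s_k})$ is strictly descending. Regard $w$ as a valuation, and let $T_w$ be the set of sentences it makes true. If the variables of $\varphi$ all have index below $n_k$, then $\varphi\in X_{s_k}$ iff $\varphi\in T_w$. So $(X_{s_k})$ converges to $T_w$.

By Lemmas \ref{lem:revealed}(3) and \ref{lem:forced}, every relational model determining the operation contains this strictly descending sequence and its limit. There are $2^{\aleph_0}$ choices of $w$, and they give distinct limits. Since $|\pow|=2^{\aleph_0}$, item 3 follows. \qed
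\end{proof}

\begin{proof}[of Theorem \ref{thm:compact}]
\textit{1.} The postulates are necessary by Lemmas \ref{lem:revealed} and \ref{lem:lim}(2). Conversely, if they hold, then Lemma \ref{lem:lim}(3) and limit closure give $\Oh\subseteq\Lim\subseteq\mb{B}$ for the revealed chain. Lemma \ref{lem:model} then provides a relational model.

\textit{2. From left to right:} This is Theorem \ref{thm:main}.

\textit{From right to left:} Suppose that $\cn$ is not compact. As $\lang$ is countable, there are sentences $\psi_0,\psi_1,\dots$ that together entail some $\varphi$, although no finitely many of them do. Put
\[
\gamma_n=\neg\varphi\wedge\psi_0\wedge\dots\wedge\psi_n .
\]
Each $\gamma_n$ is consistent, by the deduction property and supraclassicality, but $\{\gamma_n\mid n\geq0\}$ is inconsistent. Hence $\gamma_n\nvdash\gamma_{n+1}$ for infinitely many $n$, since otherwise a single $\gamma_n$ would entail all the others. List these indices as $n_0<n_1<\cdots$, and put
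\[
\beta_k=\gamma_{n_k}\wedge\neg\gamma_{n_k+1},\qquad X_k=\cn(\{\beta_k\}).
\]
Each $\beta_k$ is consistent, again by the deduction property. For $k<m$ we have $\beta_m\vdash\gamma_{n_k+1}$, so $\beta_k$ and $\beta_m$ are jointly inconsistent. Thus $\beta_k\in X_m$ iff $k=m$.

Let $\mb{Y}$ consist of the belief sets $\cn(\{\theta\})$ such that $\theta$ belongs to infinitely many $X_k$. It contains $K=\cn(\{\top\})$, which is consistent. Each member of $\mb{Y}$ is included in infinitely many $X_m$, so it contains no $\beta_k$. In particular, no $X_k$ belongs to $\mb{Y}$. Form a chain by well-ordering $\mb{Y}$ with $K$ first, and placing after it the sets $X_k$ in the order $\cdots<X_2<X_1<X_0$.

Let $A$ be finite. If $A$ meets a member of $\mb{Y}$, the well-order provides a least member of the chain meeting $A$. Otherwise each sentence of $A$ belongs to only finitely many $X_k$, so only finitely many members of the chain meet $A$. The chain therefore determines a choice revision with finite inputs. By Lemma \ref{lem:revealed}, it satisfies $(\cro 1)$--$(\cro 5)$. Each $X_k$ is an actual outcome, with witness $\beta_k$.

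Since $\pow$ is compact and metrizable, a subsequence of $(X_k)$ converges to some $Z$. By Lemma \ref{lem:lim}(2), $Z\in\Lim$. Each $\gamma_n$ belongs to all but finitely many $X_k$, and $\bot$ belongs to none. So $Z$ contains all $\gamma_n$ but not $\bot$, and it is not a belief set. By item 1, no relational model determines this choice revision. \qed
\end{proof}

\begin{thebibliography}{10}

\bibitem{agm}
Carlos~E. Alchourr\'on, Peter G\"ardenfors, and David Makinson.
\newblock On the logic of theory change: Partial meet contraction and revision functions.
\newblock {\em The Journal of Symbolic Logic}, 50(2):510--530, 1985.

\bibitem{ehm}
Ryszard Engelking, Robert~W. Heath, and Ernest Michael.
\newblock Topological well-ordering and continuous selections.
\newblock {\em Inventiones Mathematicae}, 6:150--158, 1968.

\bibitem{fuhrmann}
Andr\'e Fuhrmann.
\newblock {\em Relevant Logics, Modal Logics and Theory Change}.
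\newblock PhD thesis, Australian National University, 1988.

\bibitem{hansson_dr}
Sven~Ove Hansson.
\newblock Descriptor revision.
\newblock {\em Studia Logica}, 102(5):955--980, 2014.

\bibitem{hansson_book}
Sven~Ove Hansson.
\newblock {\em Descriptor Revision: Belief Change through Direct Choice}, volume~46 of {\em Trends in Logic}.
\newblock Springer, 2017.

\bibitem{kechris}
Alexander~S. Kechris.
\newblock {\em Classical Descriptive Set Theory}.
\newblock Springer, 1995.

\bibitem{klm}
Sarit Kraus, Daniel Lehmann, and Menachem Magidor.
\newblock Nonmonotonic reasoning, preferential models and cumulative logics.
\newblock {\em Artificial Intelligence}, 44(1--2):167--207, 1990.

\bibitem{lehmann}
Daniel Lehmann.
\newblock Representing choice functions by a total hyper-order.
\newblock arXiv:2107.02798, 2021.

\bibitem{richter}
Marcel~K. Richter.
\newblock Revealed preference theory.
\newblock {\em Econometrica}, 34(3):635--645, 1966.

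\bibitem{sauerwald}
Kai Sauerwald, Kenneth Skiba, Eduardo Ferm\'e, and Thomas Meyer.
\newblock Axiomatics of restricted choices by linear orders of sets with minimum as fallback.
\newblock Preprint, 2025.

\bibitem{szpilrajn}
Edward Szpilrajn.
\newblock Sur l'extension de l'ordre partiel.
\newblock {\em Fundamenta Mathematicae}, 16:386--389, 1930.

\bibitem{zhang_bel}
Li~Zhang.
\newblock Believability relations for select-direct sentential revision.
\newblock {\em Studia Logica}, 105(1):37--63, 2017.

\bibitem{zhang_choice}
Li~Zhang.
\newblock Choice revision.
\newblock {\em Journal of Logic, Language and Information}, 28(4):577--599, 2019.
\newblock Results are cited by their numbers in arXiv:1804.07602.

\end{thebibliography}

\end{document}
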